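# Learning Reserve Prices with an Unknown Number of Bidders: Nearly Optimal Regret from Payments Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller sets the reserve price in $T$ successive auctions and sees only what she is paid. Values are i.i.d. from an arbitrary unknown distribution, and the number of bidders is random and unobserved. For second-price auctions with at least two bidders, Cesa-Bianchi, Gentile and Mansour obtained $\tilde O(\sqrt T)$ regret provided that the law of this number is known. Without that knowledge, the available guarantee was the generic bandit rate $T^{2/3}$. We give an efficient algorithm with regret $\tilde O(\sqrt T)$ that knows neither distribution, and we show that a logarithmic factor is unavoidable. We also determine the minimax regret, up to logarithmic factors, for multi-unit auctions, position auctions and thin markets. With $k$ identical units, if a fraction $\rho$ of the auctions may have between $1$ and $k$ bidders, it is $\tilde\Theta\big(\sqrt T+T^{2k/(3k+2)}+(\rho T)^{2/3}\big)$.

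## 1. Introduction

A publisher who sells impressions through an exchange chooses a reserve price and receives a payment. She often learns neither the bids nor the number of bidders. The reserve affects her revenue in two ways: it determines how many of the arriving bidders compete, and it sets the price when too few of them do.

In a second-price auction, the expected revenue at reserve $p$ is

$$\mu(p)=p\,s(p)+\int_p^1 b(y)\,dy, \tag{1}$$

where $s(p)$ is the probability of a sale and $b(y)$ is the probability that the second-highest value is at least $y$. Posting $p$ reveals information about $b$ on all of $[p,1]$, but it samples $s$ only at $p$. Cesa-Bianchi, Gentile and Mansour (2015) observed that $s$ is a known function of $b$ when the law of the number of bidders is known. One low reserve then evaluates all higher reserves, which leads to $\tilde O(\sqrt T)$ regret.

The seller's feedback does not contain the number of bidders, so its law has to come from an outside source. Whether $\tilde O(\sqrt T)$ regret is possible without it has, to our knowledge, remained open. The link from $b$ to $s$ now depends on infinitely many unknown parameters. Two markets can even have the same value distribution and the same function $b$, yet different optimal reserves.

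We answer the question affirmatively, without estimating the arrival law. The number of competing bidders is a binomial thinning of the number of arrivals. Thinning makes the unknown link locally close to a polynomial of logarithmic degree, however irregular $s$ and $b$ are as functions of the price. The link may need many polynomial pieces. However, the pieces accumulate only where sales at the reserve are rare, and rare events are cheap to estimate to a given additive accuracy.

Our contributions are the following.

1. **Square-root regret with unknown arrivals.** For second-price auctions, we obtain regret $O(\sqrt T\log^{7/2}T)$ under every arrival law on $\{2,3,\dots\}$ and under every mixture of Poisson laws. The constant is absolute, and no smoothness, regularity or moment condition is needed. We also prove a lower bound of $\Omega(\sqrt{T\log T})$ that holds even when the value distribution is known.

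2. **Minimax rates for several items.** The rate $\tilde\Theta(\sqrt T)$ extends to position auctions with distinct click rates and to auctions of two identical units. For $k\ge3$ identical units, the rate is $\tilde\Theta(T^{2k/(3k+2)})$.

3. **Adaptation to thin markets.** If a fraction $\rho$ of the auctions have too few bidders for a losing bid to set a price, the minimax regret increases by $\tilde\Theta((\rho T)^{2/3})$. Our algorithm attains this rate without knowing $\rho$.

### 1.1 Related Literature

**Learning reserve prices.** The closest work is Cesa-Bianchi et al. (2015). We take from it the decomposition (1) and the idea of eliminating prices in phases while posting the lowest surviving one. Besides the arrival law, their guarantee involves a constant that depends on the value distribution (see also Nedelec et al. 2022, Proposition 3.31). Our bound is uniform over both distributions, but has more logarithmic factors.

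Other work assumes richer data that include the winning bid (Cesa-Bianchi et al. 2017, Jin et al. 2019, Zhao and Chen 2020), so no link has to be learned. Marla et al. (2026) study offline learning from censored bids. A single bidder gives the posted-price problem, for which Kleinberg and Leighton (2003) established the exponent $2/3$. Their discretization argument also applies to our problem, and our lower bounds build on their equal-revenue construction.

**Table 1.** Regret from payment feedback with arbitrary values and more than $k$ bidders, ignoring logarithmic factors. In the first four rows, $k=1$.

| Work | Auction | Arrival law | Upper bound | Lower bound proved here |
|---|---|---|---|---|
| Cesa-Bianchi et al. (2015) | second-price | known | $\sqrt T$ | |
| Bandit algorithm on a price grid | second-price | unknown | $T^{2/3}$ | |
| This paper | second-price | unknown | $\sqrt T$ | $\sqrt T$ |
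| This paper | distinct positions | unknown | $\sqrt T$ | $\sqrt T$ |
| This paper | $k\ge2$ units | unknown | $T^{2k/(3k+2)}$ | $T^{2k/(3k+2)}$ |

**Bandits.** Local polynomial fitting has been used for pricing with smooth demand (Wang et al. 2021), and elimination with approximately linear rewards is analyzed by Lattimore et al. (2020). Here demand is not smooth, the regressor must itself be estimated, and the pieces must be found from data. We choose interpolation points using the barycentric spanners of Awerbuch and Kleinberg (2008).

**Random numbers of bidders.** Auctions with stochastic participation were studied by McAfee and McMillan (1987). Athey and Haile (2002) treat identification from transaction prices. When the number of bidders is unobserved, Song (2004) and Freyberger and Larsen (2022) identify values from two order statistics. A second-price payment reveals at most one.

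### 1.2 Notation

We write $x_+=\max\{x,0\}$, and $\log$ is the natural logarithm. The letters $c$ and $C$ denote positive constants that depend only on the slot weights defined below, and they may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ hide such constants and powers of $\log T$. Throughout, $T\ge2$.

### 1.3 Outline

Section 2 gives the model and Section 3 the algorithm. Section 4 proves the upper bound from two structural lemmas and states the lower bounds. Section 5 concludes. The Appendix proves the structural lemmas and the lower bounds.

## 2. Problem Formulation

### 2.1 Auction Model with Random Arrivals

There are $K$ slots with known weights $\gamma_1\ge\dots\ge\gamma_K>0$ that sum to one. Put $\gamma_j=0$ for $j>K$ and $w_j=\gamma_j-\gamma_{j+1}$.

In each round the seller posts a reserve $p\in[0,1]$. Independently of the past, $M\sim Q$ bidders arrive, where $Q$ is a law on $\{0,1,2,\dots\}$. Given $M$, their values are i.i.d. from a law $F$ on $[0,1]$. Let $V_{(j)}$ be the $j$-th largest value, with $V_{(j)}=0$ for $j>M$. Let $N(p)$ be the number of bidders whose value is at least $p$.

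The mechanism is the Vickrey–Clarke–Groves (VCG) auction with reserve $p$, and bids are truthful. The first $\min\{N(p),K\}$ slots are filled in order of value. The winner of slot $i$ pays

$$\mathrm{pay}_i=\sum_{j=i}^K w_j\max\{p,V_{(j+1)}\}. \tag{2}$$

Empty slots pay zero. The seller observes only the payments.

**Remark 1 (Three examples).** The case $K=1$ is the second-price auction. Equal weights give the uniform-price auction of $K$ identical units, in which the total revenue determines all the payments. Strictly decreasing weights give a position auction. The payments (2) also arise in the generalized second-price auction at its bidder-optimal envy-free equilibrium (Edelman et al. 2007, Edelman and Schwarz 2010).

### 2.2 Seller's Objective and Regret

Let $\mu(p)$ be the expected total payment at reserve $p$. A policy $\pi$ chooses each reserve $p_t$ from past payments, possibly at random, without knowing $F$ or $Q$. Its regret is

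$$\mathcal R^\pi(T;F,Q)=T\sup_{p\in[0,1]}\mu(p)-\mathbb E\sum_{t=1}^T\mu(p_t).$$

### 2.3 Assumptions

We place no condition on $F$. The condition on the weights covers all three examples in Remark 1.

**Assumption 1.** For some $k\in\{1,\dots,K\}$, we have $\gamma_1=\dots=\gamma_k$ and $w_j>0$ for $k\le j\le K$.

Thus $k=1$ for second-price auctions and for distinct positions, while $k=K$ for identical units. Arrival laws are classified by one parameter.

**Definition 1.** A law is *thick* if it is a Poisson law, possibly with mean zero, or a point mass at an integer larger than $k$. The class $\mathcal Q_\rho$ consists of all laws

$$Q=Q_{\rm thin}+\int Q_\omega\,\Xi(d\omega),$$

where $Q_{\rm thin}$ is a measure on $\{1,\dots,k\}$ of mass at most $\rho$, the mixing measure $\Xi$ is nonnegative, and each $Q_\omega$ is thick.

Every $Q$ belongs to $\mathcal Q_\rho$ with $\rho=\mathbb P(1\le M\le k)$. Mixtures of Poisson laws, such as the negative binomial, belong to $\mathcal Q_0$.

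## 3. Algorithm

The algorithm keeps a set $\mathcal A$ of active prices and proceeds in phases. Each phase uses fresh data and posts only active prices. Stage 1 learns the tail function $b$. Stage 2 learns $s$ as a piecewise polynomial in the estimate of $b$.

> **Algorithm 1.**
>
> **Input:** the horizon $T$ and the weights $\gamma$.
>
> **Initialization:** Set $L=K+\lceil10\log T\rceil$. Draw $U$ uniformly from $(0,1)$, and set $\mathcal A=\mathcal P:=\{(i-U)/T:1\le i\le T\}$.
>
> **For** $\epsilon=\frac12,\frac14,\dots$, until $T$ rounds have been played:
>
> 1. Set $\nu=\epsilon^{-(k-2)_+/(k+2)}$ and $p_0=\min\mathcal A$.
> 2. *Stage 1.* Post $p_0$ for $\lceil L\nu/\epsilon^2\rceil$ rounds and compute $\hat b$ (Section 3.2).
> 3. *Stage 2.* Partition $\mathcal A$ into cells and compute $\bar s$ on each cell (Section 3.3).
> 4. Set $\hat\mu(p)=p\,\bar s(p)+\int_p^1\hat b(y)\,dy$ for $p\in\mathcal A$. Remove every $p$ with $\hat\mu(p)<\max_{\mathcal A}\hat\mu-200L\epsilon$.

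Almost surely, no point of $\mathcal P$ is an atom of $F$. We condition on such a grid from now on.

### 3.1 Observable Statistics

For an integer $n\ge0$, define

$$\mathsf s(n)=\sum_{j\le n}\gamma_j,\qquad \mathsf a(n)=n\gamma_n,\qquad \mathsf b(n)=\sum_{j<n}jw_j,$$

with all three equal to zero at $n=0$. Summation by parts gives $\mathsf s=\mathsf a+\mathsf b$. All three functions take values in $[0,1]$, and $\mathsf s$ and $\mathsf b$ are nondecreasing. For $n>K$ we have $\mathsf s(n)=\mathsf b(n)=1$ and $\mathsf a(n)=0$.

Let $s(p)$, $a(p)$ and $b(p)$ be the expectations of these functions at $N(p)$. In a second-price auction, $a(p)$ is the probability that exactly one bidder meets the reserve.

**Lemma 1.** *Formula (1) holds. If $p>0$ is not an atom of $F$, then the payments at reserve $p$ almost surely determine $\mathsf a(N(p))$ and $\mathsf b(N(y))$ for all $y\ge p$.*

*Proof.* Summing (2) over the filled slots gives

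$$p\,\mathsf s(N(p))+\sum_j jw_j(V_{(j+1)}-p)_+=p\,\mathsf s(N(p))+\int_p^1\mathsf b(N(y))\,dy.$$

Taking expectations proves (1).

The number of positive payments is $\min\{N(p),K\}$, which determines $\mathsf s(N(p))$. Fix $j$ with $w_j>0$, and put $\mathrm{pay}_{K+1}=0$. If slot $\min\{j+1,K\}$ is filled, then $\max\{p,V_{(j+1)}\}=(\mathrm{pay}_j-\mathrm{pay}_{j+1})/w_j$. Otherwise this maximum equals $p$. Since $V_{(j+1)}\neq p$ almost surely, we recover $\mathbf 1\{N(y)>j\}$ for every $y\ge p$. This gives $\mathsf b(N(y))$, and $\mathsf a=\mathsf s-\mathsf b$ gives the rest. ∎

### 3.2 Stage 1: Pilot Estimation at the Lowest Active Price

For $y\ge p_0$, let $\hat b(y)$ be the average of $\mathsf b(N(y))$ over the rounds of Stage 1. This function is nonincreasing, and it is observable by Lemma 1.

### 3.3 Stage 2: Adaptive Partition and Local Interpolation

**Probes.** To *probe* a price $p$, post it for $\lceil L/\epsilon\rceil$ rounds and let $\tilde a$ be the average of $\mathsf a(N(p))$. Then post it for $\lceil16L(\tilde a+\epsilon)/\epsilon^2\rceil$ further rounds and let $\hat a(p)$ be the average over these rounds. Set $\hat s(p)=\hat a(p)+\hat b(p)$. Each price is probed at most once per phase, and the result is reused.

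**Cells.** A *cell* is a set of consecutive elements of $\mathcal A$. Denote its smallest and largest elements by $p^-$ and $p^+$. For any function $f$, write $\Delta f=f(p^-)-f(p^+)$. After probing both endpoints, put

$$\hat h=\min\{\hat a(p^+),\ \hat s(p_0)-\hat s(p^+)\}.$$

The cell is *flat* if $\Delta\hat s\le12\epsilon$. It is *smooth* if it is not flat and

$$\Delta\hat s\le\frac{\hat h}{6000L}\qquad\text{and}\qquad(\Delta\hat s)^2\le\nu\,\Delta\hat b. \tag{3}$$

The first test will certify that $s$ is nearly a polynomial in $b$ on the cell. The second will certify that the polynomial tolerates the error in $\hat b$.

We start from the single cell $\mathcal A$. Any cell that is neither flat nor smooth is split into two cells whose sizes differ by at most one. Singletons are flat, so the resulting tree has depth at most $\lceil\log_2T\rceil\le L$.

**Interpolation.** On a flat cell, set $\bar s(p)=\hat s(p^+)$. On a smooth cell, let

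$$x(p)=\hat b(p)-\hat b(p^+),\qquad\phi(p)=(1,x(p),\dots,x(p)^L).$$

Choose at most $L+1$ prices $p_i$ in the cell such that every $p$ in the cell satisfies $\phi(p)=\sum_i\xi_i(p)\phi(p_i)$ with $|\xi_i(p)|\le2$. By Cramer's rule, a basis of maximum volume within the span of these vectors has this property. A suitable basis can also be found in polynomial time (Awerbuch and Kleinberg 2008). Probe the chosen prices and set

$$\bar s(p)=\sum_i\xi_i(p)\,\hat s(p_i).$$

The whole algorithm uses a number of arithmetic operations that is polynomial in $T$ and $K$.

## 4. Regret Analysis

### 4.1 Upper Bound

Define

$$\theta_k=\max\Big\{\frac12,\ \frac{2k}{3k+2}\Big\}.$$

**Theorem 1.** *Under Assumption 1, for every $\rho\in[0,1]$, every $Q\in\mathcal Q_\rho$ and every $F$, Algorithm 1 satisfies*

$$\mathcal R^\pi(T;F,Q)\le C\big(T^{\theta_k}+(\rho T)^{2/3}\big)\log^{7/2}T.$$

**Remark 2.** For a second-price auction with at least two bidders, $K=k=1$ and $\rho=0$. The regret is then $O(\sqrt T\log^{7/2}T)$ with an absolute constant, even if $\mathbb EM=\infty$. The same rate holds if single-bidder auctions have probability at most $T^{-1/4}$.

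### 4.2 Proof of the Upper Bound

The proof has four steps. We bound the sampling errors, the error of $\hat\mu$, the length of a phase, and finally the regret.

It helps to separate $Q$ from $F$. For $q\in[0,1]$, draw $M\sim Q$ and then $N\sim\mathrm{Bin}(M,q)$. Define

$$S(q)=\mathbb E\,\mathsf s(N),\quad A(q)=\mathbb E\,\mathsf a(N),\quad B(q)=\mathbb E\,\mathsf b(N),\quad D(q)=\sum_{j=1}^Kj(j+1)w_j\,\mathbb P(N=j+1).$$

With $q(p)=F([p,1])$, we have $s(p)=S(q(p))$, and likewise for $a$ and $b$. The functions $S$ and $B$ are nondecreasing, and $S=A+B$. Appendix A shows that

$$S(q_1)-S(q_0)=\int_{q_0}^{q_1}A(q)\,\frac{dq}q,\qquad B(q_1)-B(q_0)=\int_{q_0}^{q_1}D(q)\,\frac{dq}q. \tag{4}$$

#### 4.2.1 Bounding the Sampling Errors

Let $\hat x$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $x$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,

$$|\hat x-x|\le\sqrt{2xL/n}+L/n\le x/2+2L/n. \tag{5}$$

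The algorithm plays in batches, one for Stage 1 and two for each probe. The price and length of a batch are fixed before it starts. Let $\mathcal E$ be the event that (5) holds in every completed batch for the following variables:

- in a probe, the variable $\mathsf a(N(p))$;
- in Stage 1, the variables $\mathsf b(N(p))$, $\mathsf b(N(p))-\mathsf b(N(p'))$ and $\int_p^1\mathsf b(N(y))\,dy$, for all active $p\le p'$.

There are at most $T$ batches, each with at most $3T^2$ variables. Conditioning on the start of each batch gives $\mathbb P(\mathcal E^c)\le6T^3e^{-L}\le1/T$.

For a cell, let $h=\min\{a(p^+),\,s(p_0)-s(p^+)\}$.

**Lemma 2.** *On $\mathcal E$, the following hold in every phase that completes Stage 1.*

*(a) We have $\epsilon^2/\nu\ge1/T$. For active $p\le p'$, the increment $x=b(p)-b(p')$ and its estimate $\hat x=\hat b(p)-\hat b(p')$ satisfy*

$$|\hat x-x|\le\epsilon\sqrt{2x/\nu}+\epsilon^2/\nu\le x/2+2\epsilon^2/\nu.$$

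*The errors of $\hat b(p)$ and $\int_p^1\hat b$ are at most $2\epsilon$.*

*(b) A probe at $p$ takes at most $51L(a(p)+\epsilon)/\epsilon^2$ rounds. Once it is complete, $|\hat a(p)-a(p)|\le\epsilon$ and $|\hat s(p)-s(p)|\le3\epsilon$.*

*(c) A flat cell has $\Delta s\le18\epsilon$. Any other tested cell has*

$$\Delta s>6\epsilon,\qquad\tfrac12\Delta\hat s\le\Delta s\le\tfrac32\Delta\hat s,\qquad|\hat h-h|\le6\epsilon.$$

*Proof.* Completing Stage 1 requires $L\nu/\epsilon^2\le T$. The rest of (a) follows from (5), because $L/n\le\epsilon^2/\nu$, $\nu\ge1$ and $\epsilon\le1/2$.

For (b), the first batch of the probe gives $a(p)\le4(\tilde a+\epsilon)$ and $\tilde a+\epsilon\le3(a(p)+\epsilon)$. The second inequality bounds the length of the probe. The first bounds the error in the second batch by $\epsilon/\sqrt2+\epsilon/16\le\epsilon$.

Part (c) follows because (b) bounds the errors of $\Delta\hat s$ and $\hat h$ by $6\epsilon$. ∎

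#### 4.2.2 Bounding the Revenue Estimation Error

The first structural lemma holds for every arrival law. Its hypothesis involves only quantities that the seller can check from payments. The proof is in Appendix B.

**Lemma 3 (Local polynomial link).** *Let $0<q_0<q_1\le1$, and put $\Delta S=S(q_1)-S(q_0)$ and $\Delta B=B(q_1)-B(q_0)$. Suppose that $\Delta S,\Delta B\ge1/T$ and*

$$2000L\,\Delta S\le\min\{A(q_0),\ S(1)-S(q_0)\}.$$

*Then there is a real polynomial $\Pi$ of degree at most $L$ such that*

$$|S(q)-\Pi(B(q)-B(q_0))|\le\frac1T\quad\text{for }q\in[q_0,q_1],\qquad|\Pi'(x)|\le\frac{5\Delta S}{\Delta B}\quad\text{for }|x|\le2\Delta B.$$

**Lemma 4.** *On $\mathcal E$, every completed phase has $|\hat\mu(p)-\mu(p)|\le100L\epsilon$ for all $p\in\mathcal A$.*

*Proof.* On a flat cell, monotonicity of $s$ and Lemma 2 give $|\bar s-s|\le21\epsilon$.

Consider a smooth cell. The first test in (3) implies $\hat h\ge12\epsilon$, so $h\ge\hat h/2$. Together with Lemma 2(c), it then gives $2000L\,\Delta s\le h$. The second test implies $\Delta\hat b\ge144\epsilon^2/\nu$. Lemma 2 therefore yields

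$$\Delta\hat b\le2\Delta b,\qquad\Delta b\ge72\epsilon^2/\nu,\qquad\Delta s\le3\sqrt{\nu\Delta b}. \tag{6}$$

In particular, $\Delta s,\Delta b\ge1/T$. Since $s(p_0)\le S(1)$, Lemma 3 applies with $q_0=q(p^+)$ and $q_1=q(p^-)$.

For $p$ in the cell, both $x(p)$ and $b(p)-b(p^+)$ lie in $[0,2\Delta b]$. By Lemma 2(a) and (6), they differ by at most $2\epsilon\sqrt{\Delta b/\nu}$. Hence

$$|s(p)-\Pi(x(p))|\le\frac1T+\frac{10\epsilon\,\Delta s}{\sqrt{\nu\Delta b}}\le31\epsilon.$$

The value $\Pi(x(p))$ is linear in $\phi(p)$, so $\Pi(x(p))=\sum_i\xi_i(p)\Pi(x(p_i))$. It follows that

$$|\bar s(p)-s(p)|\le31\epsilon+2(L+1)(31\epsilon+3\epsilon).$$

Adding the error $2\epsilon$ of the integral and using $L\ge8$ proves the claim. ∎

#### 4.2.3 Bounding the Length of a Phase

By (4), $A$ is the rate at which $S$ changes and $D$ is the rate at which $B$ changes. The second test in (3) forces many splits only where $D$ is small relative to $A$. The second structural lemma, proved in Appendix C, limits the extent of this region.

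**Lemma 5.** *Let $Q\in\mathcal Q_\rho$ and $\alpha\in(0,1]$. There are nonnegative functions $A^{\rm lo}$, $A^{\rm hi}$ and $\Psi$ on $(0,1)$ such that $A=A^{\rm lo}+A^{\rm hi}$, $(A^{\rm hi})^3\le D\Psi$, and*

$$\int_0^1(A^{\rm lo})^2\,\frac{dq}q\le\rho^2+\alpha^2,\qquad\int_0^1\Psi\,\frac{dq}q\le C\alpha^{-(k-2)_+}\log(e/\alpha).$$

**Lemma 6.** *On $\mathcal E$, the phase with parameter $\epsilon$ uses at most $CL^5(\nu\epsilon^{-2}+\rho^2\epsilon^{-3})$ rounds, whether or not it is completed.*

*Proof.* Stage 1 satisfies the bound, so suppose that it is completed. Give each cell the weight

$$W=s(p^-)-b(p^+)=a(p^+)+\Delta s\le1.$$

By monotonicity, $a(p)\le W$ throughout the cell. Each leaf of the tree contains at most $L+3$ probed prices. Charge these probes to the parent of the leaf, whose weight exceeds $6\epsilon$. By Lemma 2(b), Stage 2 uses at most

$$CL^2\epsilon^{-2}\Big(1+\sum_{\text{split cells}}W\Big) \tag{7}$$

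rounds, where the term $1$ covers the case of an unsplit root.

Fix one depth of the tree. The cells at this depth have disjoint intervals $(q(p^+),q(p^-))$, so their increments $\Delta s$ sum to at most one. Put $\Lambda=13000L$ and divide the split cells at this depth into three types.

*Type 1: $a(p^+)\le\Lambda\Delta s$.* These cells have total weight at most $\Lambda+1$.

*Type 2: $s(p_0)-s(p^+)\le\Lambda\Delta s$.* The function $u(p)=s(p_0)-s(p)$ is nondecreasing and at most one. Each such cell has $u(p^+)\ge\Delta s>\epsilon$ and $u(p^-)\le(1-1/\Lambda)u(p^+)$. There are therefore at most $1+\Lambda\log(1/\epsilon)\le CL^2$ of them, each of weight at most one.

*Type 3: $h>\Lambda\Delta s$.* By Lemma 2(c), the first test in (3) holds, so the second fails. Lemma 2 then gives

$$\nu\Delta b\le2\nu\Delta\hat b+4\epsilon^2\le9(\Delta s)^2.$$

Write $a=a(p^+)$, $I=(q(p^+),q(p^-))$ and $\lambda=\int_I dq/q$. Since $\Delta s<a/\Lambda$ and $\Delta b\le9\Delta s$, the identity $A=S-B$ gives $a/2\le A\le2a$ on $I$. Also $W\le2a$. By (4), $a\lambda/2\le\Delta s\le2a\lambda$, and so

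$$a\lambda\ge3\epsilon,\qquad\nu\Delta b\le36a^2\lambda^2. \tag{8}$$

Apply Lemma 5 with $\alpha=\sqrt{\epsilon\nu}$. The definition of $\nu$ gives $\alpha\le1$ and $\alpha^{-(k-2)_+}=\nu^2$. At least one of $A^{\rm lo}$ and $A^{\rm hi}$ has integral at least $a\lambda/4$ over $I$ with respect to $dq/q$. In the first case, the Cauchy–Schwarz inequality and (8) give

$$\int_I(A^{\rm lo})^2\,\frac{dq}q\ge\frac{a^2\lambda}{16}\ge\frac{3a\epsilon}{16}.$$

In the second case, Hölder's inequality and (4) give $(a\lambda/4)^3\le\lambda\,\Delta b\int_I\Psi\,dq/q$. By (8), it follows that $\int_I\Psi\,dq/q\ge c\,a\nu$. Summing over the disjoint intervals $I$, we obtain

$$\sum_{\text{Type 3}}W\le\frac C\epsilon(\rho^2+\epsilon\nu)+\frac C\nu\,\nu^2L.$$

The split cells at one depth thus have total weight at most $C(L^2\nu+\rho^2/\epsilon)$. Summing over at most $L$ depths and substituting into (7) proves the lemma. ∎

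#### 4.2.4 Bounding the Regret

*Proof of Theorem 1.* By (1), $\mu(p)-\mu(p')\le p-p'$ when $p'\le p$, and $\mu(p)-\mu(p')\le p'$ when $p\le p'$. Round $p$ down to the grid, or up to $\min\mathcal P$ if it lies below the grid. This shows that $\max_{\mathcal P}\mu\ge\sup\mu-1/T$. Discretization and the event $\mathcal E^c$ therefore contribute at most $2$ to the regret.

On $\mathcal E$, Lemma 4 shows that a best grid price is never removed. It also shows that the survivors of phase $\epsilon$ have revenue within $400L\epsilon$ of the best. Every price posted during phase $\epsilon$ thus loses at most $800L\epsilon$ against the grid. For the first phase this is trivial.

Note that $\nu\epsilon^{-2}=\epsilon^{-1/(1-\theta_k)}$, and set

$$\epsilon_0=(L^5/T)^{1-\theta_k}+(L^5\rho^2/T)^{1/3}.$$

Phases with $\epsilon<\epsilon_0$ contribute at most $800L\epsilon_0T$. By Lemma 6 and geometric summation, the other phases contribute at most

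$$CL\epsilon_0\cdot L^5\big(\epsilon_0^{-1/(1-\theta_k)}+\rho^2\epsilon_0^{-3}\big)\le CL\epsilon_0T.$$

Since $1-\theta_k\le1/2$, we have $L\epsilon_0T\le L^{7/2}\big(T^{\theta_k}+(\rho T)^{2/3}\big)$. ∎

### 4.3 Lower Bounds

Both terms of Theorem 1 are necessary, and its logarithmic factor cannot be removed entirely. The proofs are in Appendix D.

**Theorem 2.** *Under Assumption 1, for every $\rho\in[0,1]$ and every policy $\pi$, there are $F$ and $Q\in\mathcal Q_\rho$ such that*

$$\mathcal R^\pi(T;F,Q)\ge c\big(T^{\theta_k}+(\rho T)^{2/3}\big).$$

*This holds even if the policy is told $Q$.*

**Remark 3.** The exponent $2k/(3k+2)$ has a simple interpretation. Suppose that each of $k+1$ bidders has a positive value with probability of order $\alpha$. A losing bid then sets the price with probability of order $\alpha^{k+1}$. At $\alpha=T^{-2/(3k+2)}$, such rounds are too rare to help. The seller effectively faces a posted-price problem with $\alpha T$ buyers, which costs $(\alpha T)^{2/3}$.

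**Theorem 3.** *Let $K=1$. For every sufficiently large $T$, there is a value distribution $F$ with the following property. For every policy $\pi$, even one that knows $F$, some $Q$ supported on $\{2,3,\dots\}$ gives*

$$\mathcal R^\pi(T;F,Q)\ge c\sqrt{T\log T}.$$

## 5. Conclusion

A seller who sees only payments does not need to know the law of the number of bidders. Under Assumption 1, the minimax regret over $\mathcal Q_\rho$ is $\tilde\Theta(T^{\theta_k}+(\rho T)^{2/3})$ whether or not that law is disclosed.

For second-price auctions with $\rho=0$, we leave open the exact logarithmic factor, which lies between $\log^{1/2}T$ and $\log^{7/2}T$. We have not optimized the numerical constants or the dependence on the weights. Ties among lower slots and arrival laws that change over time are outside our analysis.

# Appendix

Appendix A derives the thinning identities. Appendices B and C prove Lemmas 3 and 5. Appendix D proves Theorems 2 and 3.

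## A. Thinning Identities

Let $S_m$, $A_m$, $B_m$ and $D_m$ be the polynomials obtained when $M\equiv m$. For $m\ge1$ and $X\sim\mathrm{Bin}(m-1,q)$,

$$\frac d{dq}\,\mathbb Ef(\mathrm{Bin}(m,q))=m\,\mathbb E[f(X+1)-f(X)].$$

We have $\mathsf s(n)-\mathsf s(n-1)=\gamma_n$ and $\mathsf b(n+1)-\mathsf b(n)=nw_n$ for $n\ge1$, and $\mathsf b(1)=0$. Therefore

$$\begin{aligned}
S_m'(q)&=\sum_{n=1}^{\min\{m,K\}}n\gamma_n\binom mn q^{n-1}(1-q)^{m-n},\\
B_m'(q)&=\sum_{n=2}^{\min\{m,K+1\}}n(n-1)w_{n-1}\binom mn q^{n-1}(1-q)^{m-n}.
\end{aligned} \tag{9}$$

Thus $qS_m'=A_m$ and $qB_m'=D_m$. Integrating and averaging over $m$ proves (4).

The derivative $S_m'(q)=m\,\mathbb E\gamma_{X+1}$ is nonincreasing in $q$, so $S_m$ is concave. Averaging over $m$ gives

$$S(q_1)-S(q_0)\le(q_1-q_0)A(q_0)/q_0\qquad\text{for }0<q_0\le q_1\le1. \tag{10}$$

Finally, if $N$ is binomial or Poisson with mean $x$, then

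$$\mathbb P(N\le K)\le2^K\,\mathbb E2^{-N}\le2^Ke^{-x/2}. \tag{11}$$

## B. Proof of Lemma 3

**Step 1: Discarding large arrival counts.** Put $\tau=T^{-10}$ and define the polynomials

$$\tilde S(z)=\sum_{m\le2L/q_0}Q(m)\big(S_m(z)-S_m(q_0)\big),\qquad\tilde B(z)=\sum_{m\le2L/q_0}Q(m)\big(B_m(z)-B_m(q_0)\big).$$

For $m>2L/q_0$, inequality (11) bounds each of $A_m(q_0)$, $1-S_m(q_0)$ and $1-B_m(q_0)$ by $2^Ke^{-L}\le\tau$. For $q\in[q_0,1]$, it follows that

$$0\le S(q)-S(q_0)-\tilde S(q)\le\tau,\qquad0\le B(q)-B(q_0)-\tilde B(q)\le\tau. \tag{12}$$

Let $\sigma=\tilde S'(q_0)$, $\beta=\tilde B'(q_0)$ and $\bar q=\min\{q_0,1-q_0\}$. Then $q_0\sigma\ge A(q_0)-\tau$. Concavity of $\tilde S$ gives

$$(1-q_0)\sigma\ge\tilde S(1)\ge S(1)-S(q_0)-\tau.$$

By the hypothesis, $\bar q\sigma\ge1000L\,\Delta S$. With $r=\bar q/(40L)$, this reads

$$\sigma r\ge25\,\Delta S. \tag{13}$$

**Step 2: The derivatives are nearly constant on a complex disc.** Let $\mathbb D=\{z\in\mathbb C:|z-q_0|\le r\}$. By (9), both $\tilde S'$ and $\tilde B'$ are nonnegative combinations of terms $z^{n-1}(1-z)^{m-n}$ with $n-1\le K$ and $m\le2L/q_0$.

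The ratio of such a term at $z\in\mathbb D$ to its value at $q_0$ is $(1+\zeta_1)^{n-1}(1+\zeta_2)^{m-n}$. Since $\bar q\le2q_0(1-q_0)$,

$$|\zeta_1|\le\frac r{q_0}\le\frac1{40L},\qquad|\zeta_2|\le\frac r{1-q_0}\le\frac{q_0}{20L}.$$

The ratio therefore differs from one by at most $e^{K|\zeta_1|+m|\zeta_2|}-1\le e^{1/8}-1<1/4$. Hence

$$|\tilde S'(z)-\sigma|\le\sigma/4,\qquad|\tilde B'(z)-\beta|\le\beta/4\qquad\text{for }z\in\mathbb D. \tag{14}$$

Let $\delta=q_1-q_0$. If $\delta>r/16$, then (12)–(14) would give

$$\Delta S\ge\tilde S(q_0+r/16)\ge3\sigma r/64>\Delta S.$$

So $\delta\le r/16$. Using (12) and (14) again, we get $\Delta S\ge\frac34\sigma\delta$ and $\Delta B\le\frac54\beta\delta+\tau$. Since $\tau\le\Delta B/6$, it follows that $\Delta B\le\frac32\beta\delta$. In particular, $\beta>0$. With $R=\frac34\beta r$, we have shown that

$$\sigma/\beta\le2\Delta S/\Delta B,\qquad2\Delta B\le R/4. \tag{15}$$

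**Step 3: Inverting $\tilde B$.** Let $x$ be complex with $|x|\le R$. By (14) and $\tilde B(q_0)=0$, the map $z\mapsto z-(\tilde B(z)-x)/\beta$ sends $\mathbb D$ into itself and is a $\frac14$-contraction. There is thus a unique $z(x)\in\mathbb D$ with $\tilde B(z(x))=x$.

The iterates of this map started at $q_0$ are real polynomials in $x$, and they converge uniformly. Hence $z(\cdot)$ is holomorphic on $|x|<R$ and real on the real axis. Put $g(x)=S(q_0)+\tilde S(z(x))$. By (14) and (15),

$$|g'(x)|=\frac{|\tilde S'(z(x))|}{|\tilde B'(z(x))|}\le G:=\frac{10\Delta S}{3\Delta B}.$$

**Step 4: Truncating the Taylor series.** Let $\Pi$ be the Taylor polynomial of $g$ at zero of degree $L$. By Cauchy's estimate, the $i$-th Taylor coefficient of $g'$ has modulus at most $GR^{-i}$. For $|x|\le2\Delta B\le R/4$, we conclude that

$$|\Pi'(x)|\le\tfrac43G\le5\Delta S/\Delta B,\qquad|g'(x)-\Pi'(x)|\le\tfrac43G\,4^{-L}.$$

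Integrating the second bound gives $|g-\Pi|\le5\cdot4^{-L}\le5\tau$ on $[0,\Delta B]$.

For $q\in[q_0,q_1]$, uniqueness in Step 3 gives $g(\tilde B(q))=S(q_0)+\tilde S(q)$. Both $\tilde B(q)$ and $B(q)-B(q_0)$ lie in $[0,\Delta B]$, where $|\Pi'|\le5T$. By (12),

$$|S(q)-\Pi(B(q)-B(q_0))|\le\tau+5\tau+5T\tau\le1/T.\qquad∎$$

## C. Proof of Lemma 5

Use the decomposition in Definition 1. Let $m_\omega$ be the mean of $Q_\omega$, and let $A_\omega$ and $D_\omega$ be the functions $A$ and $D$ for that law.

**One thick component.** Suppose that $m_\omega>0$, and put $x=m_\omega q$. The thinned count $N$ is binomial or Poisson with mean $x$. Since $\mathsf a(n)\le n$ and $\mathsf a(n)\le\mathbf 1\{n\le K\}$, inequality (11) gives

$$A_\omega(q)\le\min\{x,\ 2^Ke^{-x/2}\}. \tag{16}$$

Let $1\le n\le k$. In the Poisson case, $\mathbb P(N=n)/\mathbb P(N=n+1)=(n+1)/x$. In the binomial case we have $m_\omega\ge k+1$, and so

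$$\frac{\mathbb P(N=n)}{\mathbb P(N=n+1)}=\frac{(n+1)(1-q)}{(m_\omega-n)q}\le\frac{(k+1)^2}x.$$

In both cases,

$$A_\omega(q)\le\mathbb P(1\le N\le K)\le C(1+x^{-k})\,\mathbb P(k<N\le K+1)\le C(1+x^{-k})D_\omega(q).$$

The last step uses Assumption 1. Combining this with (16) gives

$$\frac{A_\omega(q)^3}{D_\omega(q)}\le\begin{cases}Cx^{2-k},&x\le1,\\Ce^{-x},&x>1.\end{cases} \tag{17}$$

**The mixture.** Define

$$A^{\rm hi}(q)=\int A_\omega(q)\,\mathbf 1\{m_\omega q>\alpha\}\,\Xi(d\omega),\qquad\Psi(q)=\int\frac{A_\omega(q)^3}{D_\omega(q)}\,\mathbf 1\{m_\omega q>\alpha\}\,\Xi(d\omega),$$

and let $A^{\rm lo}=A-A^{\rm hi}$. The measure $\Xi$ has mass at most one, and $\int D_\omega\,d\Xi\le D$. Hölder's inequality therefore gives $(A^{\rm hi})^3\le D\Psi$. By Tonelli's theorem, (17) and $dq/q=dx/x$,

$$\int_0^1\Psi\,\frac{dq}q\le C\int_\alpha^1x^{2-k}\,\frac{dx}x+C\int_1^\infty e^{-x}\,\frac{dx}x\le C\alpha^{-(k-2)_+}\log(e/\alpha).$$

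For $m\le k$ we have $A_m(q)=m\gamma_1q\le q$. Hence

$$A^{\rm lo}(q)\le\rho q+\int m_\omega q\,\mathbf 1\{m_\omega q\le\alpha\}\,\Xi(d\omega).$$

By Minkowski's inequality, the norm of $A^{\rm lo}$ in $L^2(dq/q)$ is at most $(\rho+\alpha)/\sqrt2$. Its square is at most $\rho^2+\alpha^2$. ∎

## D. Proofs of Theorems 2 and 3

### D.1 A Testing Lemma and a Base Instance

The next lemma is the standard change-of-measure argument of Auer et al. (2002).

**Lemma 7.** *Consider instances $0,1,\dots,J$ with $J\ge2$, and disjoint sets of prices $I_1,\dots,I_J$. Let $P_i^p$ be the law of one round's payments at reserve $p$ in instance $i$. Suppose that the following hold for each $i\ge1$.*

- *In instance $i$, every price outside $I_i$ is suboptimal by at least $\Gamma$.*
- *For every $p$, $\mathrm{KL}(P_0^p\|P_i^p)\le\kappa_1\mathbf 1\{p\in I_i\}+\kappa_0$.*

*If $T(\kappa_1/J+\kappa_0)\le1/8$, then every policy has regret at least $\Gamma T/4$ on one of the instances.*

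*Proof.* Let $T_i$ count the rounds with a reserve in $I_i$. The chain rule and Pinsker's inequality give

$$\mathbb E_iT_i\le\mathbb E_0T_i+T\sqrt{(\kappa_1\mathbb E_0T_i+\kappa_0T)/2}.$$

Since $\sum_i\mathbb E_0T_i\le T$, Jensen's inequality bounds the average of the right side over $i$ by $T/2+T/4$. Hence $\mathbb E_i[T-T_i]\ge T/4$ for some $i$. ∎

To bound divergences, we use data processing and the inequality $\mathrm{KL}(P\|P')\le\sum_o(P(o)-P'(o))^2/P'(o)$.

**The base instance.** Fix an arrival law with $Q(0)<1$, a number $\alpha\in(0,1]$ and an integer $J\ge2$. Let

$$q_i=\frac\alpha5\Big(1+\frac iJ\Big)\in\Big[\frac\alpha5,\frac\alpha2\Big],\qquad i=0,\dots,J+1.$$

Set $v_0=1$ and, for $0\le i\le J$,

$$v_{i+1}=v_i\,\frac{A(q_i)}{A(q_i)+S(q_{i+1})-S(q_i)}.$$

This sequence is strictly decreasing. By (10), $v_{i+1}q_{i+1}\ge v_iq_i$. Therefore $v_iq_i\ge\alpha/5$ and $v_i\ge2/5$ for all $i$.

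Let $F_0$ be the law on $\{0,v_{J+1},\dots,v_0\}$ with $q(v_i)=q_i$. Put $I_i=(v_{i+1},v_i]$, with $v_{J+2}=0$. On $I_i$ we have $q(p)=q_i$, and $\mu$ is affine with slope $A(q_i)\ge0$. Also, $\mu(0)=\lim_{p\downarrow0}\mu(p)$. By (1), for $0\le i\le J$,

$$\mu(v_{i+1})-\mu(v_i)=v_{i+1}\big(S(q_{i+1})-B(q_i)\big)-v_iA(q_i)=0.$$

Thus all of $v_0,\dots,v_{J+1}$ are optimal reserves for $(F_0,Q)$.

### D.2 Proof of Theorem 2

Let $\eta\in(0,1/2]$ and $\delta=\eta\alpha/(5J)$. For $1\le i\le J$, obtain $F_i$ from $F_0$ by moving mass $\delta$ from $v_{i+1}$ to $v_i$. This raises $q(p)$ by $\delta$ on $I_i$ and leaves it unchanged elsewhere. All instances share the same $Q$, so it may be disclosed to the policy.

Write $\Delta S=S(q_i+\delta)-S(q_i)$, and define $\Delta B$ likewise. By (1), the revenue at $v_i$ rises by $v_i\Delta S$. Outside $I_i$, it rises by at most $(v_i-v_{i+1})\Delta B$. If $\Delta B\le\Delta S$, then every price outside $I_i$ is suboptimal by at least $v_{i+1}\Delta S\ge\frac25\Delta S$.

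**Case I: $M\equiv k+1$.** This law belongs to $\mathcal Q_0$, and

$$S(q)=(k+1)\gamma_1q-w_kq^{k+1},\qquad B(q)=kw_kq^{k+1}.$$

For $q\le1/2$ we have $(k+1)q^k\le1$. Since $w_k\le\gamma_1$, it follows that $S'\ge B'$ and $S'\ge\gamma_1$ on this range. We may therefore take $\Gamma=\frac25\gamma_1\delta$.

The payments at reserve $p$ are determined by which of the following outcomes occurs: $N(p)=n$ for some $n\le k$, or $V_{(k+1)}=v$ for some support point $v\ge p$.

The probabilities of the first kind change only if $p\in I_i$. Their contribution is at most the chi-square divergence between the two binomial laws, which is

$$\Big(1+\frac{\delta^2}{(q_i+\delta)(1-q_i-\delta)}\Big)^{k+1}-1\le\frac{C\eta^2\alpha}{J^2}.$$

Among the outcomes of the second kind, only $v=v_i$ and $v=v_{i+1}$ change probability. The change is $(q_i+\delta)^{k+1}-q_i^{k+1}\le C\alpha^k\delta$. Under $F_i$, both outcomes have probability at least $c\alpha^{k+1}/J$. They therefore contribute at most $C\eta^2\alpha^{k+1}/J$.

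Lemma 7 now gives regret at least $c\eta\alpha T/J$ whenever

$$C\eta^2T\Big(\frac\alpha{J^3}+\frac{\alpha^{k+1}}J\Big)\le\frac18.$$

We make two choices of parameters.

- Take $\alpha=1$, $J=2$ and $\eta$ a small multiple of $T^{-1/2}$. This gives regret at least $c\sqrt T$.
- Take $\alpha=T^{-2/(3k+2)}$, $J=1+\lceil T^{k/(3k+2)}\rceil$ and $\eta$ a small constant. This gives regret at least $cT^{2k/(3k+2)}$.

**Case II: $M\sim\mathrm{Bernoulli}(\rho)$.** This law belongs to $\mathcal Q_\rho$. We may assume that $\rho T\ge1$, since otherwise Case I suffices.

Take $\alpha=1$. Here $S(q)=\rho\gamma_1q$ and $B=0$, so $\Gamma=\frac25\rho\gamma_1\delta$ is valid. The payment is determined by a Bernoulli variable with mean $\rho q(p)$. Hence $\kappa_0=0$ and $\kappa_1=C\rho\eta^2/J^2$ are valid. With $J=1+\lceil(\rho T)^{1/3}\rceil$ and a small constant $\eta$, Lemma 7 gives regret at least $c(\rho T)^{2/3}$.

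The largest of the three bounds proves the theorem. ∎

### D.3 Proof of Theorem 3

We now keep $F$ fixed and perturb $Q$ without changing the law of the second-highest value. For $K=1$ and finitely supported $Q$,

$$S(q)=1-\sum_mQ(m)(1-q)^m,\qquad B(q)=S(q)-qS'(q).$$

Let $Q_0$ be the equal mixture of the point mass at $2$ and the uniform law on $\{2,\dots,2J+6\}$. Let $F=F_0$ be the base distribution for $Q_0$ with $\alpha=1$.

**The perturbation.** For $1\le i\le J$, let $\ell_i$ be the Lagrange basis polynomial of $q_i$ among the nodes $q_0,\dots,q_{J+1},1$. Define the Hermite–Fejér polynomial

$$\chi_i(q)=\ell_i(q)^2\big(1-2\ell_i'(q_i)(q-q_i)\big).$$

It equals one at $q_i$, vanishes at the other nodes, and has zero derivative at every node. The polynomial $q\chi_i(q)$ has degree at most $2J+6$, a double zero at $1$, and a zero at $0$. We can therefore write

$$q\chi_i(q)=-\sum_{m=2}^{2J+6}c_{im}(1-q)^m,\qquad\sum_mc_{im}=0.$$

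To bound the coefficients, use the $\ell_1$ norm of the coefficients of a polynomial in the variable $1-q$. This norm is submultiplicative, and each factor $q-z$ with $z\in[0,1]$ has norm at most $2$. Moreover, $1-q_i\ge1/2$, $|\ell_i'(q_i)|\le5J(J+2)$, and

$$\prod_{0\le l\le J+1,\ l\ne i}|q_i-q_l|=\frac{i!\,(J+1-i)!}{(5J)^{J+1}}\ge(10e)^{-(J+1)}.$$

Consequently, $\sum_m|c_{im}|\le C_1^J$ for an absolute constant $C_1>1$.

Set

$$J=\Big\lfloor\frac{\log T}{4\log C_1}\Big\rfloor,\qquad\eta=\frac18\sqrt{\frac JT},\qquad Q_i(m)=Q_0(m)+\eta c_{im}.$$

For large $T$, we have $J\ge2$, $\eta\le1/8$ and $\eta C_1^J\le1/(4J+10)$. Each $Q_i$ is then a probability law on $\{2,\dots,2J+6\}$.

**Revenue and information.** Replacing $Q_0$ by $Q_i$ adds $\eta q\chi_i(q)$ to $S(q)$ and $-\eta q^2\chi_i'(q)$ to $B(q)$. Every $q(p)$ is a node. Thus $b$ does not change at all, while $s$ rises by $\eta q_i$ on $I_i$ and is unchanged elsewhere. By (1), we may take $\Gamma=\eta/5$, since $v_iq_i\ge1/5$.

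The payment is determined by which of the outcomes $N(p)=0$, $N(p)=1$, or $V_{(2)}=v$ with $v\ge p$ occurs. Their probabilities are $1-s(p)$, $a(p)$ and the increments of $b$. They are unchanged when $p\notin I_i$.

For $p\in I_i$, probability $\eta q_i\le\eta/2$ moves from the first outcome to the second. Both have probability at least $1/8$ under $Q_0$, because $Q_0(2)\ge1/2$ and $q_i\in[1/5,1/2]$. Hence both have probability at least $1/16$ under $Q_i$.

Lemma 7 applies with $\kappa_1=8\eta^2$ and $\kappa_0=0$. It gives regret at least $\eta T/20=\sqrt{JT}/160\ge c\sqrt{T\log T}$. ∎
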